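# A sharp threshold for gross errors in extended empirical likelihood for high-dimensional linear models

Claude

*Autonomous unpublished manuscript*

Extended empirical likelihood supplements the quasi-score equations with constraints on the squared residuals and leaves the dispersion free. We ask how large gross errors in the response must be before they spoil the resulting estimator. We consider $p$ independent, standardized, sub-Gaussian covariates with zero skewness, sub-Gaussian noise and $p$ extra constraints, where $(\log n)^3\ll p\ll n^{2/3}(\log n)^{-4/3}$. An adversary adds errors $\delta_i$ to at most $c_0p/\log n$ responses, for a small constant $c_0$. In the linear model, the unpenalized estimator has a sharp threshold at $\sum_i\log(1+|\delta_i|)=n/(2\sqrt p)$. Below it, every global minimizer is consistent. Above it, the fit attaches itself to one outlier, and we find its exact leading term. A polynomially small lasso penalty removes the restriction on size, and for Gaussian covariates the order $p/\log n$ is then optimal. No restriction on size is needed in smooth generalized linear models whose linear predictor is confined to a compact interval.

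AMS 2000 subject classifications: Primary 62F35; secondary 62F12, 62J12.

Keywords and phrases: Empirical likelihood, Breakdown, Dispersion parameter, High-dimensional data, Generalized linear models.

## 1. INTRODUCTION

Empirical likelihood (EL) is due to Owen [17], and Qin and Lawless [18] developed it for systems with more equations than parameters. Kolaczyk [13] applied it to the quasi-score of a generalized linear model (GLM). Chen and Cui [5] gained efficiency by adding constraints which state that the squared Pearson residuals are uncorrelated with a vector of weights. They called the method extended EL.

EL in growing dimension was studied by Hjort et al. [11] and Chen et al. [6]. Recently Shen and Xu [20] obtained a normal limit for the EL ratio at the true parameter in dimensions close to $n^{2/3}$. Penalized versions were developed by Tang and Leng [21], Leng and Tang [14] and Chang et al. [4]. Chen and Mao [7] combined the extended EL with an adaptive lasso penalty. They use up to $2p+1$ equations for $p$ coefficients and an unknown dispersion $\sigma^2$, and give a local minimizer with rate $(p/n)^{1/2}$ when $p^2/n\to0$.

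The extra constraints square the response, so one would expect them to make the estimator more sensitive to gross errors. Earlier work supports this expectation. Tsao and Zhou [22] showed that EL intervals for a mean are sensitive to outliers. Schennach [19] and Ghosh and Chaudhuri [10] showed that, under misspecified unbounded equations, EL puts large weights on a few extreme observations. Robust versions therefore have an added ingredient, such as the bounded scores of Li and Fu [15]. The work closest to ours is that of Bondell and Stefanski [1]. They obtain a high breakdown point, in fixed dimension, by constraining the weighted residual sum of squares through a preliminary robust scale estimate. The extended EL has no such ingredient.

In this paper we ask how large gross errors must be to break the extended EL estimator. The breakdown point of Donoho and Huber [9], and its threshold version in Ke and Avella Medina [12], count the contaminated observations and do not answer this question.

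Our results assume independent standardized sub-Gaussian covariates with zero skewness, sub-Gaussian noise, the range of $p$ in (C3) below, and at most $c_0p/\log n$ contaminated responses. There are three contributions.

First, in the linear model we find the critical size, including the constant in its exponent. The product of the errors must reach about $\exp\{n/(2\sqrt p)\}$. Without the extra constraints, one error of size $n/\sqrt p$ already destroys consistency of the coefficients. We also identify the estimator above the threshold.

Second, we show that a very small lasso penalty removes the threshold. For Gaussian covariates, the number of arbitrary responses needed to break the penalized estimator has exact order $p/\log n$.

Third, we prove resistance to errors of any size for smooth GLMs with a bounded linear predictor.

All three results concern global minimizers. We are not aware of an earlier sharp threshold for the size of outliers for an EL estimator. Estimators designed for robustness tolerate more contaminated responses (see Diakonikolas et al. [8]). Our subject is an estimator that was designed only for efficiency.

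Section 2 gives the model and the main results. Section 3 treats two examples. The proofs are in the Appendix.

## 2. EXTENDED EMPIRICAL LIKELIHOOD WITH GROSS ERRORS

Let $X_i\in\mathbb R^p$, and let the clean responses be
$$Y_i^0=G(X_i^T\beta_0)+\sigma_0V^{1/2}\{G(X_i^T\beta_0)\}\epsilon_i,\qquad 1\le i\le n,\tag{1}$$
where $G$ and $V$ are known and $\sigma_0>0$ is fixed. We observe $X_i$ and $Y_i=Y_i^0+\delta_i$. The gross errors $\delta_i$ may depend in any way on the whole clean sample. Put
$$S=\{i:\delta_i\ne0\},\qquad m=|S|,\qquad \Lambda=\sum_{i=1}^n\log(1+|\delta_i|).$$

Write $s(t)=V^{1/2}\{G(t)\}$ and $g=G'/s$, and let $e_i=\{Y_i-G(X_i^T\beta)\}/s(X_i^T\beta)$ be the Pearson residual. We use the $p$-dimensional weight $\omega=h(X^T\beta)X$ for a known function $h$. Up to powers of $\sigma$, the three constraints of [5, 7] are
$$\sum_{i=1}^n w_i(e_i^2-\sigma^2)=0,\tag{2}$$
$$\sum_{i=1}^n w_ie_i\,g(X_i^T\beta)X_i=0,\tag{3}$$
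$$\sum_{i=1}^n w_i(e_i^2-\sigma^2)\,h(X_i^T\beta)X_i=0.\tag{4}$$

For an interval $I$, the parameter $\theta=(\sigma^2,\beta)$ ranges over
$$\Theta=\{\theta:\sigma>0,\ X_i^T\beta\in I\text{ for all }i\le n\}.$$
By the *linear model* we mean $G(t)=t$, $V=h=1$ and $I=\mathbb R$, so that $\beta$ is unrestricted.

A pair $(\theta,w)$ is *feasible* if $\theta\in\Theta$, $w_i>0$, $\sum_iw_i=1$ and (2)–(4) hold. Define
$$D(w)=-\sum_{i=1}^n\log(nw_i),\qquad \ell(\theta)=\min\{D(w):(\theta,w)\text{ is feasible}\},$$
with $\min\emptyset=\infty$. For a penalty $J(\beta)\ge0$, which may depend on the data, let
$$\ell_J(\theta)=\ell(\theta)+J(\beta).\tag{5}$$
We write $\hat\theta=(\hat\sigma^2,\hat\beta)$ for any point with $\ell_J(\hat\theta)\le\inf_\Theta\ell_J+1$, and $\hat w$ for its optimal weights. This includes every global minimizer.

The conditions are as follows.

- **(C1)** The entries of $X_1,\ldots,X_n$ are i.i.d. with a fixed sub-Gaussian law whose first three moments are $0,1,0$.
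- **(C2)** The $\epsilon_i$ are i.i.d. and independent of the covariates. Their law is fixed and sub-Gaussian, with mean 0, variance 1 and at least three support points.
- **(C3)** As $n\to\infty$, $p/(\log n)^3\to\infty$ and $p^3(\log n)^4/n^2\to0$.
- **(C4)** $m\le c_0p/\log n$, where $c_0\in(0,1)$ is a sufficiently small constant depending only on the covariate law and on the bounds for $h$ on $I$.
- **(C5)** $J(\beta_0)-J(\beta)\le\sqrt n\,\|\beta-\beta_0\|$ for all $\beta$, and $J(\beta_0)\le\nu_n$ for a given sequence $\nu_n=o(n/\sqrt p)$.

The last condition is used only in Theorem 2.3.

- **(C6)** $I$ is a fixed compact interval and $X_1^T\beta_0\in I$ almost surely. The functions $G'$, $V\circ G$ and $h$ are positive and continuously differentiable on $I$.

Let $\kappa_n=1$ if $\epsilon_1$ is bounded and $\kappa_n=(\log n)^{1/2}$ otherwise, and put
$$a_n=(p/n)^{1/2}+\kappa_np^{3/2}/n.$$

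**Remark 2.1.** Under (C3), $a_n\to0$. If $\kappa_n^2p^2=O(n)$, then $a_n$ is of order $(p/n)^{1/2}$, the usual rate for clean data. For bounded noise this growth restriction follows from the condition $p^2/n\to0$ of [7]. Condition (C5) allows $J=0$.

Each conclusion below holds on an event that depends only on the clean sample and has probability tending to one. The constants and the $o(1)$ terms are uniform over the admissible contaminations and over the choice of $\hat\theta$.

The main result is the following threshold.

**Theorem 2.1.** *Consider the linear model under* (C1)–(C4), *and fix* $\eta\in(0,1)$.

(i) (Resistance) *If* $\Lambda\le(1-\eta)\,n/(2\sqrt p)$ *and* $J$ *satisfies* (C5), *then*
$$\|\hat\theta-\theta_0\|\le Ca_n.\tag{6}$$

(ii) (Breakdown) *If* $\Lambda\ge(1+\eta)\,n/(2\sqrt p)$ *and* $J=0$, *then* $\log\hat\sigma/\log n\to\infty$. *Moreover, there is an index* $j\in S$ *such that*
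$$\hat w_j=\frac{1+o(1)}{\sqrt p},\qquad \hat\sigma=\{1+o(1)\}\frac{|\delta_j|}{\sqrt p},\qquad \Big\|\hat\beta-\beta_0-\frac{\delta_jX_j}{p}\Big\|=o(\hat\sigma).\tag{7}$$

**Remark 2.2.** Two fits compete. The first gives the $i$th outlier a weight of roughly $\delta_i^{-2}$, at a total cost of about $2\Lambda$. The second uses the free dispersion. An observation with $|e_j|=\sigma$ disappears from both (2) and (4). If $\sigma$ is inflated until this holds for an outlier, then (3) can be met by giving that outlier weight $p^{-1/2}$. The cost is about $n/\sqrt p$, whatever the size of the errors. The main step of the proof shows that, to first order, no fit with diverging dispersion is cheaper.

The second fit needs a very large $\beta$, so a weak penalty excludes it.

**Theorem 2.2.** *Consider the linear model under* (C1)–(C3), *with* $J(\beta)=n\tau\|\beta\|_1$.

(i) *Suppose that* (C4) *and* (C5) *hold and that* $\tau\ge n^{-A}$ *for a fixed* $A>0$. *Then* (6) *holds, whatever the sizes of the* $\delta_i$.

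(ii) *Suppose that the covariates are standard normal. Let* $\delta_i=M$ *for* $i\le\lceil16p/\log n\rceil$ *and* $\delta_i=0$ *otherwise. Then, for every* $\tau\ge0$, $\|\hat\theta\|\to\infty$ *as* $M\to\infty$ *with the clean sample and* $\tau$ *held fixed.*

Thus, for Gaussian covariates and $\tau$ as in (i), the breakdown point of $\hat\theta$ under response contamination has exact order $p/(n\log n)$.

Confining the linear predictor has the same protective effect, and it allows a general link and variance function. The dispersion remains unrestricted.

**Theorem 2.3.** *In model* (1), *under* (C1)–(C6), *the bound* (6) *holds, whatever the sizes of the* $\delta_i$.

**Remark 2.3.** The sharp constant is proved for the linear model only. The covariates are not contaminated, and no intercept is fitted. We make no claim about the limiting distribution of $\hat\theta$, or about local minima that an iterative algorithm may return.

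## 3. EXAMPLES

### 3.1 One gross error

Take the linear model with $J=0$ and a single error $\delta_j$. If (4) is dropped, EL gives least squares, which the error moves by $\{1+o(1)\}|\delta_j|\sqrt p/n$. The coefficients are then inconsistent once $|\delta_j|$ is of order $n/\sqrt p$.

With (4), both $\hat\beta$ and $\hat\sigma^2$ are consistent as long as
$$|\delta_j|\le\exp\{(1-\eta)\,n/(2\sqrt p)\}.$$
Above the threshold, (7) shows that the displacement is asymptotically $|\delta_j|/\sqrt p$, which is $n/p$ times that of least squares. So the classical breakdown point of the unpenalized estimator is $1/n$, although no single error of polynomial size disturbs the bound (6).

### 3.2 Choice of the penalty

Let $d$ be the number of nonzero coefficients in $\beta_0$. By the Cauchy–Schwarz inequality, the lasso satisfies (C5) if $\sqrt{nd}\,\tau\le1$ and $\sqrt p\,\tau\|\beta_0\|_1\to0$.

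For the adaptive lasso $n\tau\sum_l|\beta_l|/|\tilde\beta_l|$, take the unpenalized extended EL estimator as the pilot $\tilde\beta$. It is consistent in the settings of Theorems 2.1(i) and 2.3. If the nonzero coefficients are bounded away from zero, then
$$J(\beta_0)\le2n\tau d,\qquad J(\beta_0)-J(\beta)\le Cn\tau\sqrt d\,\|\beta-\beta_0\|.$$
Hence (C5) follows from $dp=O(n)$ and the tuning condition $\sqrt{nd}\,\tau\to0$ of [7].

## APPENDIX A. PROOFS OF THEOREMS

We first fix notation and state the standard results that are used. Write $L=\log n$. The letters $c$ and $C$ denote positive constants, $v$ denotes a unit vector in $\mathbb R^p$, and $n$ is large. Condition (C3) gives $pL^2=o(n/\sqrt p)$.

- **(T1)** If an $N\times q$ matrix $\mathbf A$ has i.i.d. entries as in (C1), then $\sup_{\|x\|=1}|\,\|\mathbf Ax\|-\sqrt N\,|\le C(\sqrt q+t)$ with probability at least $1-2e^{-t^2}$ [24, Theorem 4.6.1].
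- **(T2)** Let $F$ be a continuous process on the ball of radius $r$ in $\mathbb R^q$, with $F(0)=0$ and $\|F(x)-F(y)\|_{\psi_2}\le K\|x-y\|$. Then $\sup|F|\le CKr\sqrt q$ with probability at least $1-2e^{-q}$ [24, Theorem 8.1.6]. For linear $F$ this bounds the norm of a sub-Gaussian vector.
- **(T3)** Over a class of sets of VC dimension at most $q$, the frequencies in $n$ i.i.d. trials differ from the probabilities by at most $C\{(qL+t)/n\}^{1/2}$, with probability at least $1-e^{-t}$ [23].

Put $\Delta=\beta-\beta_0$ and $z_i=X_i^T\Delta$. Let $s_i,g_i,h_i$ be the values of $s,g,h$ at $X_i^T\beta$, and $s_{0i},g_{0i},h_{0i}$ their values at $X_i^T\beta_0$. Let $e_i^0=e_i-\delta_i/s_i$ be the clean residual.

Lemmas 1–5 apply both to the linear model and under (C6). In either case the mean value theorem gives, on $\Theta$,
$$|e_i^0|\le C(|\epsilon_i|+|z_i|),\qquad |(e_i^0)^2-\sigma_0^2\epsilon_i^2|\le C\{(1+\epsilon_i^2)|z_i|+z_i^2\}.\tag{8}$$
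Let $\phi(x)=x-1-\log x$. Then $D(w)=\sum_i\phi(nw_i)$, and
$$\phi(1+x)\ge\tfrac14\min(x^2,|x|),\qquad x>-1.\tag{9}$$

**Lemma 1.** *Under* (C1)–(C3), *the following hold with probability tending to one.*

(a) $\max_i|\epsilon_i|\le C\kappa_n$, $n^{-1}\sum_i\epsilon_i^{12}\le C$, $\max_i\|X_i\|_\infty\le C\sqrt L$ *and* $\max_i|\,\|X_i\|^2/p-1|=o(1)$. *Also* $|X_i^TX_j|\le C\sqrt L\,\|X_j\|$ *for all* $i\ne j$.

(b) $\sup_v|n^{-1}\sum_i(X_i^Tv)^2-1|=o(1)$. *For all* $v$ *and* $l$, *the* $l$*th largest of the* $(X_i^Tv)^2$ *is at most* $C\{p/l+\log(en/l)\}$. *Consequently, for every nonempty index set* $T$,
$$\frac1n\sum_{i\in T}(1+|X_i^Tv|^3)\le C\Big\{\frac{p^{3/2}}n+\frac{|T|}n\log^{3/2}\frac{en}{|T|}\Big\}.\tag{10}$$

(c) *There is* $c_1>0$ *such that, with* $k=\lfloor c_1p/L\rfloor$, *every* $y\in\mathbb R^n$ *with at most* $3k$ *nonzero entries satisfies*
$$\tfrac12\sqrt p\,\|y\|\le\Big\|\sum_iy_iX_i\Big\|\le2\sqrt p\,\|y\|.\tag{11}$$

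(d) $\sup_{\|b\|\le2}\|n^{-1}\sum_i\{(X_i^Tb)^2-1\}X_i\|=o(1)$.

*Proof.* Part (a) follows from sub-Gaussian tail bounds, the law of large numbers and (T1) with $q=1$.

The first claim of (b) is (T1). Next apply (T1) to every set of $l$ rows of the design, with $t^2=p+l\log(en/l)$. Outside an event of probability $2ne^{-p}$, we get $\sum_{i\in T}(X_i^Tv)^2\le C\{p+l\log(en/l)\}$ for all $l$, all $v$ and all $T$ of size $l$. This bounds the order statistics, and summing their powers gives (10).

Part (c) is the restricted isometry property of Candès and Tao [3]. It follows from (T1), applied to the at most $n^{3k}$ matrices whose columns are $3k$ of the $X_i$, with $t$ a small multiple of $\sqrt p$ and $c_1$ small enough.

For (d), the variable $\{(X_i^Tb)^2-1\}X_i^Tv$ has mean zero by (C1). Clip both linear forms to $[-M,M]$, with $M$ fixed. The clipped variable is bounded. By (b), its sample mean and its expectation are Lipschitz in $(b,v)$, with a constant depending only on $M$. A net of fixed mesh has $e^{O(p)}$ points and $p=o(n)$, so Hoeffding's inequality gives uniform convergence for the clipped variables.

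Clipping affects at most $Cn/M^2$ indices. By (10) and Hölder's inequality, it changes the sample mean by at most $o(1)+CM^{-2}\log^{3/2}M$. Its effect on the expectation also tends to zero uniformly as $M\to\infty$. This proves (d). □

The right side of (10) is always bounded, and it is $o(1)$ when $|T|=o(n)$. We take $c_0$ small enough that $m\le k$.

Define the vectors in $\mathbb R^{2p+1}$
$$Z_i^0=\big(\sigma_0^2(\epsilon_i^2-1),\ \sigma_0\epsilon_ig_{0i}X_i,\ \sigma_0^2(\epsilon_i^2-1)h_{0i}X_i\big),$$
$$U_i(b)=\big((X_i^Tb)^2-1,\ -(X_i^Tb)X_i,\ \{(X_i^Tb)^2-1\}X_i\big),$$
and the functions $f_i(z)=s_{0i}\,z\,(g/s)(X_i^T\beta_0+z)$.

Call a family of vectors $Z_i$ *spread* if, for every unit $\lambda$, at least $cn$ members satisfy $|\lambda^TZ_i|\ge c$. We verify this property by the small-ball method of Mendelson [16].

**Lemma 2.** *Under* (C1)–(C3), *the following hold with probability tending to one.*

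(a) *The* $Z_i^0$ *are spread, and* $\|\sum_iZ_i^0\|\le C\sqrt{np}$.

(b) *For every* $j$ *and* $b=\pm X_j/\|X_j\|$, *the vectors* $U_i(b)$, $i\ne j$, *are spread, and*
$$\Big\|\sum_{i\ne j}U_i(b)+n(0,b,0)\Big\|\le CL\sqrt{np}.$$

(c) $|\sum_i\epsilon_if_i(z_i)|\le C\sqrt{np}\,\|\Delta\|$ *on* $\Theta$.

*Proof.* Suppose that i.i.d. vectors satisfy $\mathrm E(\lambda^TZ)^2\ge c$ and $\mathrm E(\lambda^TZ)^4\le C$ for all unit $\lambda$. The Paley–Zygmund inequality and (T3) then show that they are spread with probability at least $1-e^{-c'n}$. The fourth moments are bounded in both (a) and (b), so only the second moments need attention. Write $\lambda=(\lambda_1,\lambda_2,\lambda_3)$.

(a) By (C2), the covariance matrix of $(\epsilon_i,\epsilon_i^2-1)$ is positive definite. Hence
$$\mathrm E(\lambda^TZ_i^0)^2\ge c\|\lambda_2\|^2+c\,\mathrm E(\lambda_1+h_{0i}\lambda_3^TX_i)^2.$$
The variable $\lambda_3^TX_i$ is centred and has bounded kurtosis. Each of the events $\pm\lambda_3^TX_i\ge c\|\lambda_3\|$ therefore has probability at least $c$. Since $h_{0i}\ge c$, the last expectation is at least $c(\lambda_1^2+\|\lambda_3\|^2)$.

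To bound the sum, condition on the $\epsilon_i$. The conditional mean has norm $O_p(\sqrt n)$, and (T2) bounds the centred sum by $C\sqrt{np}$.

(b) Condition on $X_j$. By Lemma 1(a), we may assume $\|b\|_\infty\le C(L/p)^{1/2}\to0$. Suppose that $\mathrm E\{\lambda^TU_i(b)\}^2\to0$ along a sequence of such $b$ and unit $\lambda$. For $l=2,3$, write $\lambda_l=\alpha_lb+v_l$ with $v_l\perp b$. Along a subsequence, $\lambda_1,\alpha_2,\alpha_3$ converge, and $(X_i^Tb,X_i^Tv_2,X_i^Tv_3)$ converges in law and in all moments to some $(\zeta,A_2,A_3)$.

At most $2/\|b\|_\infty$ coordinates have an entry of $v_2$ or $v_3$ above $\|b\|_\infty^{1/2}$ in absolute value. They contribute variance at most $2\|b\|_\infty$ to $X_i^Tb$. On the remaining coordinates Lindeberg's theorem applies, and the first linear form is asymptotically uncorrelated with the other two. So $\zeta$ is standard normal and independent of $(A_2,A_3)$. In the limit,
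$$(\zeta^2-1)(\lambda_1+\alpha_3\zeta+A_3)-\zeta(\alpha_2\zeta+A_2)=0\quad\text{a.s.}$$
Comparing powers of $\zeta$ gives $\alpha_3=\alpha_2=A_2=\lambda_1+A_3=0$. As $\mathrm EA_3=0$, also $\lambda_1=A_3=0$. This contradicts $\lambda_1^2+\alpha_2^2+\alpha_3^2+\mathrm EA_2^2+\mathrm EA_3^2=1$.

For the sum, (C1) gives $\mathrm EU_i(b)=-(0,b,0)$. Multiply $U_i(b)$ by the indicator of $|X_i^Tb|\le C\sqrt L$, with $C$ large. This changes nothing on the event of Lemma 1(a), and it changes the mean by $O(1/n)$. The truncated vector has sub-Gaussian norm $O(L)$. Now use (T2) and a union bound over the $2n$ choices of $b$.

(c) In the linear model $f_i(z)=z$, and the claim follows from (a).

Under (C6) the $z_i$ are bounded, so $\|\Delta\|\le C$ by Lemma 1(b). Extend the $f_i$ to uniformly Lipschitz functions on $\mathbb R$. Given the covariates, the process $\sum_i\epsilon_if_i(X_i^T\Delta)$ satisfies (T2) with $K=C\sqrt n$. Applying (T2) to $O(L)$ dyadic radii proves the claim for $\|\Delta\|\ge1/n$. For smaller $\Delta$, use (a) and $f_i(z)=g_{0i}z+O(z^2)$. □

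From now on we assume (C1)–(C4) and work on the event of Lemmas 1 and 2. The remaining arguments are deterministic, except for Theorem 2.2(ii). It suffices to prove each asymptotic statement along an arbitrary sequence or subsequence of samples, contaminations and estimators. Indeed, a failure of uniformity would supply a sequence along which the statement fails.

The next lemma bounds the costs of the two fits in Remark 2.2.

**Lemma 3.** (a) $\ell(\theta_0)\le2\Lambda+Cp$.

(b) *In the linear model, if* $\max_i|\delta_i|\ge n^3$, *then* $\inf_\Theta\ell\le\{1+o(1)\}n/\sqrt p$.

*Proof.* Write (2)–(4) at a given $\theta$ as $\sum_iw_iZ_i=0$. Each of the three blocks may be rescaled by a positive number. Suppose that the $Z_i$, $i\notin S$, are spread, and that for some index $j$ and some $N\ge0$,
$$\Big\|\sum_{i\notin S}Z_i+NZ_j\Big\|\le R,\qquad m\le R=o(n).$$
We claim that
$$\ell(\theta)\le N+CR^2/n+\sum_{i\in S}\log(1+\|Z_i\|).\tag{12}$$

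Consider $F(\lambda)=\sum_i\log(1+\lambda^TZ_i)$ on the set where all $1+\lambda^TZ_i>0$. There $\sum_{i\notin S}\lambda^TZ_i\le N+R\|\lambda\|$. Use (9) for $i\notin S$, and use $\log(1+\lambda^TZ_i)\le\|\lambda\|+\log(1+\|Z_i\|)$ for $i\in S$. This gives
$$F(\lambda)\le N+2R\|\lambda\|-cn\min(\|\lambda\|^2,\|\lambda\|)+\sum_{i\in S}\log(1+\|Z_i\|).$$
Thus $F$ tends to $-\infty$ at infinity, as it does at the boundary of its domain. At a maximizer, the weights $w_i=n^{-1}(1+\lambda^TZ_i)^{-1}$ are feasible and $D(w)=F(\lambda)$. This proves (12).

(a) At $\theta_0$ we have $Z_i=Z_i^0$ for $i\notin S$. By (11), $\|\sum_{i\in S}Z_i^0\|\le CL(m+\sqrt{mp})\le C\sqrt{np}$. So (12) applies with $N=0$ and $R=C\sqrt{np}$. For $i\in S$,
$$\log(1+\|Z_i\|)\le2\log(1+|\delta_i|)+CL.$$
Since $mL\le p$, part (a) follows.

(b) Let $j$ maximize $|\delta_j|$, and put
$$y=\sigma_0\epsilon_j+\delta_j,\qquad b=\operatorname{sgn}(y)\frac{X_j}{\|X_j\|},\qquad\sigma=\frac{|y|}{1+\|X_j\|},\qquad\beta=\beta_0+\sigma b.$$
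With $r_i=e_i/\sigma$, take $Z_i=(r_i^2-1,\ r_iX_i,\ (r_i^2-1)X_i)$. Then $r_j=\operatorname{sgn}(y)$, so $Z_j=\|X_j\|(0,b,0)$.

Since $\sigma\ge n^2$, we have $\|Z_i-U_i(b)\|\le1/n$ for $i\notin S$. By Lemma 1(a) and (11), $\|\sum_{i\in S\setminus\{j\}}U_i(b)\|\le CLp$. Lemma 2(b) now shows that (12) applies with $N=n/\|X_j\|$ and $R=CL\sqrt{np}$. Finally, $|r_i|\le C\sqrt p$ on $S$. Therefore
$$\ell(\theta)\le n/\|X_j\|+CpL^2+CmL=\{1+o(1)\}n/\sqrt p.\qquad\square$$

We turn to lower bounds. For a feasible pair, write
$$u_i=w_i(e_i^2-\sigma^2),\qquad w(T)=\sum_{i\in T}w_i,\qquad D^*=\sum_{i\notin S}\phi(nw_i)+nw(S).$$
For $0<\xi\le1$, let $H_\xi=S\cup\{i:|nw_i-1|>\xi\}$. By (9), $1+nw_i\le12\phi(nw_i)/\xi^2$ on $H_\xi\setminus S$. Hence
$$|H_\xi|+nw(H_\xi)\le m+12D^*/\xi^2.\tag{13}$$

**Lemma 4.** *Every feasible pair has the following properties.*

(a) $\sigma^2w(S^c)\le3\sum_{i\notin S}w_ie_i^2$.

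(b) $D(w)\ge D^*+2\{\Lambda-m\log(1+\|\Delta\|)\}_+-Cp$.

(c) *For every* $H\supseteq S$,
$$\sqrt p\,\|u_S\|\le C\Big\|\sum_{i\notin H}u_ih_iX_i\Big\|+CL^{3/2}(1+\sigma^2+\|\Delta\|^2)\,w(H).$$

*Proof.* We use the block argument of Candès et al. [2]. Let $y\in\mathbb R^n$ and $|T|\le2k$. Split $T^c$ into blocks $T_1,T_2,\ldots$ of size $k$ (the last may be smaller), in decreasing order of $|y_i|$. Then $\sum_{l\ge2}\|y_{T_l}\|\le k^{-1/2}\|y_{T^c}\|_1$. Applying (11) to $T\cup T_1$ and to each later block gives
$$\sqrt p\,\|y_T\|\le2\Big\|\sum_iy_iX_i\Big\|+C\sqrt L\,\|y_{T^c}\|_1.\tag{14}$$

(a) Take $y_i=u_ih_i$ and $T=S$. By (4), for $c_0$ small enough,
$$\|u_S\|_1\le C(mL/p)^{1/2}\|u_{S^c}\|_1\le\tfrac12\|u_{S^c}\|_1.$$
Let $A_+$ and $A_-$ be the sums of the positive and negative parts of the $u_i$ over $S^c$. By (2), $A_--A_+=\sum_{i\in S}u_i\le(A_++A_-)/2$, so $A_-\le3A_+$. Therefore
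$$\sigma^2w(S^c)-\sum_{i\notin S}w_ie_i^2=A_--A_+\le2A_+\le2\sum_{i\notin S}w_ie_i^2.$$

(b) By (8) and (a), both $\max_i|e_i^0|$ and $\sigma$ are at most $C\sqrt p(1+\|\Delta\|)$. Also $w_ie_i^2\le\sigma^2$ by (2). Thus
$$w_i(1+|\delta_i|)^2\le Cp(1+\|\Delta\|)^2.$$
Insert either this bound or $w_i\le1$ into the identity $D(w)=D^*-m-\sum_{i\in S}\log(nw_i)$, and use $mL\le p$. The two resulting inequalities give (b).

(c) By Lemma 1(b), for $C_1$ large, fewer than $k$ indices have $z_i^2>C_1L\|\Delta\|^2$. Let $T$ consist of these indices together with $S$. Apply (14) to $y_i=u_ih_i1\{i\in H\}$. By (4), $\sum_iy_iX_i=-\sum_{i\notin H}u_ih_iX_i$. By (8), $|y_i|\le CL(1+\sigma^2+\|\Delta\|^2)w_i$ for $i\notin T$. □

**Lemma 5.** *Put* $B=p+\sqrt n\,\|\Delta\|$. *If a sequence of feasible pairs has* $\sigma=O(1)$, $\|\Delta\|=O(1)$ *and* $D^*=O(B)$, *then* $\|\theta-\theta_0\|=O(a_n)$.

*Proof.* Let
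$$\rho=\|\theta-\theta_0\|,\qquad\alpha=(B/n)^{1/2}+\kappa_n\sqrt p\,B/n,\qquad H=H_{1/2}.$$
Then $\alpha\to0$, and (13) gives $|H|+nw(H)\le CB=o(n)$. Outside $H$ we have $1/2\le nw_i\le3/2$, and (9) gives $\sum_i(nw_i1\{i\notin H\}-1)^2\le CB$. So, for all real $y_i$,
$$\Big|\sum_{i\notin H}w_iy_i-\frac1n\sum_{i=1}^ny_i\Big|\le C\alpha\Big(\frac1n\sum_{i=1}^ny_i^2\Big)^{1/2},\qquad\sum_{i\in H}w_i|y_i|\le\frac{CB}n\max_i|y_i|.\tag{15}$$
By Lemma 1(b), $Q=\sum_{i\notin S}w_iz_i^2$ satisfies $Q\ge c\|\Delta\|^2$. We use the three constraints in turn.

*Constraint* (4). For $i\notin S$, (8) gives
$$|(e_i^2-\sigma^2)h_i-\sigma_0^2(\epsilon_i^2-1)h_{0i}|\le C\{\rho+(1+\epsilon_i^2)|z_i|+z_i^2\}.$$
Multiply by $w_i|X_i^Tv|$ and sum over $i\notin H$. By Hölder's inequality and (10), the sum is at most $C\rho$. Also, (15) and Lemma 2(a) give
$$\Big|\sum_{i\notin H}w_i(\epsilon_i^2-1)h_{0i}X_i^Tv\Big|\le C\alpha.$$
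Here the mean square in (15) is bounded by Hölder's inequality, Lemma 1(a) and (10). Since $L^{3/2}w(H)\le C\alpha$, Lemma 4(c) yields
$$\sqrt p\,\|u_S\|\le C(\alpha+\rho).\tag{16}$$

*Constraint* (3). For $K\ge\max(1,\sigma)$ we have $|e_i|\le K+|e_i^2-\sigma^2|/K$. By (11) and (16),
$$\Big\|\sum_{i\in S}w_ie_ig_iX_i\Big\|\le C\sqrt p\,\{Kw(S)+\|u_S\|/K\}\le C(K\alpha+\rho/K),$$
where $C$ does not depend on $K$.

For $i\notin S$ we have $e_ig_iz_i\le\sigma_0\epsilon_if_i(z_i)-cz_i^2$. Since $|f_i(z_i)|\le C|z_i|$, (15) and Lemma 2(c) give $|\sum_{i\notin S}w_i\epsilon_if_i(z_i)|\le C\alpha\|\Delta\|$. Taking the inner product of (3) with $\Delta$, we obtain $Q\le C(K\alpha+\rho/K)\|\Delta\|$. Hence
$$\|\Delta\|\le CQ^{1/2}\le C(K\alpha+\rho/K).\tag{17}$$
In particular $Q=O(1)$.

*Constraint* (2). By (8),
$$|\sigma^2-\sigma_0^2|\,w(S^c)\le\sigma_0^2\Big|\sum_{i\notin S}w_i(\epsilon_i^2-1)\Big|+C\sum_{i\notin S}w_i\{(1+\epsilon_i^2)|z_i|+z_i^2\}+\sqrt m\,\|u_S\|.$$
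The first term is at most $C\alpha$, by (15) and Lemma 2(a). Since $\kappa_n^3\le\sqrt p$, we have $\sum_iw_i(1+\epsilon_i^2)^2\le C+C\kappa_n^4B/n=O(1)$. The second term is therefore at most $CQ^{1/2}$. The third is $o(\alpha+\rho)$ by (16), because $m/p\to0$. Also $w(S^c)\to1$.

Together with (17), this gives $\rho\le C(K\alpha+\rho/K)+o(\rho)$. Choosing $K$ to be a large constant, we get
$$\rho\le C\alpha\le C\{a_n+n^{-1/4}\rho^{1/2}+\kappa_n(p/n)^{1/2}\rho\}.$$
It follows that $\rho=O(a_n)$. □

The last lemma identifies the cost of a diverging dispersion.

**Lemma 6.** *In the linear model, consider a sequence of feasible pairs with* $D^*=O(n/\sqrt p)$. *Then*
$$\|\Delta\|\le\{1+o(1)\}\sigma+C.\tag{18}$$
*Suppose also that* $\sigma\to\infty$. *Put* $b=\Delta/\sigma$ *and* $r_i=e_i/\sigma$. *Let* $\bar r_i$ *be* $r_i$ *clipped to* $[-1,1]$, *and let* $q=\sum_{i\in S}w_i\bar r_iX_i$. *Then*
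$$\sqrt p\,\|u_S\|/\sigma^2\to0,\qquad b^Tq\to1,\qquad w(S)\ge\{1-o(1)\}/\sqrt p.\tag{19}$$

*Proof.* Take $\xi=(L^3/p)^{1/8}\to0$ and $H=H_\xi$. By (13),
$$|H|/n+w(H)=O(\xi^{-2}p^{-1/2})=O(\xi^2L^{-3/2}).$$
By (2),
$$\sigma^2\ge\frac{1-\xi}n\sum_{i\notin H}(\sigma_0\epsilon_i-z_i)^2.$$
Lemma 1(b) gives $n^{-1}\sum_{i\notin H}z_i^2=\{1+o(1)\}\|\Delta\|^2$. The triangle inequality now proves (18).

Let $\sigma\to\infty$ and $t=\sigma_0/\sigma$. Then $\|b\|\le1+o(1)$, and $r_i=t\epsilon_i-X_i^Tb$ for $i\notin S$. Consider
$$\sigma^{-2}\sum_{i\notin H}u_iX_i^Tv=\sum_{i\notin H}w_i(r_i^2-1)X_i^Tv.$$
Replace $w_i$ by $1/n$, then replace $r_i$ by $-X_i^Tb$, and then extend the sum to all $i$. By (10) and Hölder's inequality, these steps change the sum by $O(\xi)$, $O(t)$ and $o(1)$, uniformly in $v$. The final sum is $o(1)$ by Lemma 1(d). Since $L^{3/2}w(H)\to0$, Lemma 4(c) proves the first claim in (19).

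It follows that $\sum_{i\in S}w_ir_i^2\le w(S)+\sqrt m\,\|u_S\|/\sigma^2\to0$. By (2), $\sum_{i\notin S}w_ir_i^2\to1$. Moreover, $\sum_iw_i\epsilon_i^2\le C+CLw(H)=O(1)$. Taking the inner product of (3) with $b$ gives
$$\sum_{i\in S}w_ir_iX_i^Tb=\sum_{i\notin S}w_ir_i(r_i-t\epsilon_i)\to1.$$
Now $w_i|r_i-\bar r_i|\le|u_i|/\sigma^2$, so (11) gives
$$\Big\|\sum_{i\in S}w_ir_iX_i-q\Big\|\le2\sqrt p\,\|u_S\|/\sigma^2\to0.$$
Thus $b^Tq\to1$. Finally, $1-o(1)\le\|q\|\le w(S)\max_i\|X_i\|$, which gives the last claim. □

**Proof of Theorem 2.1.** We use the notation above for the pair $(\hat\theta,\hat w)$. By definition, $D(\hat w)+J(\hat\beta)\le\ell(\theta_0)+J(\beta_0)+1$. Lemmas 3(a) and 4(b) therefore give
$$D^*\le Cp+J(\beta_0)-J(\hat\beta)+2\min\{\Lambda,\ m\log(1+\|\Delta\|)\}.\tag{20}$$
This inequality also holds under (C6).

We first show that, in the linear model under (C5),
$$\limsup\sqrt p\,D^*/n<1\quad\text{implies}\quad\|\hat\theta-\theta_0\|=O(a_n).\tag{21}$$
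Since $n\hat w(S)\le D^*$, (19) shows that no subsequence has $\hat\sigma\to\infty$. So $\hat\sigma$ is bounded, and by (18) so is $\Delta$. Then (20) and (C5) give $D^*=O(p+\sqrt n\,\|\Delta\|)$, and Lemma 5 proves (21).

For part (i), (20) gives $D^*\le Cp+\nu_n+2\Lambda\le\{1-\eta+o(1)\}n/\sqrt p$. Now apply (21).

For part (ii), note that
$$\max_i\log(1+|\delta_i|)\ge\Lambda/m\ge nL/(2p^{3/2}).$$
As $n/p^{3/2}\to\infty$, Lemma 3(b) applies, and $D(\hat w)\le\{1+o(1)\}n/\sqrt p$. Lemma 4(b) then gives
$$D^*\le\{1+o(1)\}n/\sqrt p,\qquad2m\log(1+\|\Delta\|)\ge\{\eta-o(1)\}n/\sqrt p.$$
The second inequality shows that $\log\|\Delta\|/L\to\infty$. By (18), $\log\hat\sigma/L\to\infty$. The first inequality and (19) show that $\hat w(S)=\{1+o(1)\}/\sqrt p$.

Let $j$ maximize $\hat w_j$ over $S$. By Lemma 1(a),
$$1-o(1)\le\|q\|^2\le\{1+o(1)\}\,p\,\hat w_j\,\hat w(S)+C\sqrt{pL}\,\hat w(S)^2.$$
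The last term tends to zero. Hence $\hat w_j=\{1+o(1)\}/\sqrt p$ and $\hat w(S\setminus\{j\})=o(p^{-1/2})$.

By (19), $|r_j^2-1|=|u_j|/(\hat\sigma^2\hat w_j)\to0$. Therefore $\|q-\operatorname{sgn}(r_j)X_j/\sqrt p\|\to0$. Since $\|q\|\to1$, $b^Tq\to1$ and $\|b\|\le1+o(1)$, we also have $\|b-q\|\to0$. Finally,
$$\delta_j/\hat\sigma=r_j+X_j^Tb-\sigma_0\epsilon_j/\hat\sigma=\operatorname{sgn}(r_j)\{1+o(1)\}\sqrt p.$$
Together with $\hat\beta-\beta_0=\hat\sigma b$, this proves (7). □

**Proof of Theorem 2.2.** For part (i), use (20) and $D^*\ge0$ to obtain
$$n\tau\|\Delta\|\le J(\hat\beta)+J(\beta_0)\le Cp+2\nu_n+2m\log(1+\|\Delta\|)\le n\{1+\log(1+\|\Delta\|)\}.$$
Since $\tau\ge n^{-A}$, it follows that $\log(1+\|\Delta\|)=O(L)$. A second use of (20) gives $D^*\le O(p)+\nu_n=o(n/\sqrt p)$. Now apply (21).

For part (ii), we have $S=\{1,\ldots,m\}$ with $m=\lceil16p/L\rceil$. With probability tending to one, the mean $\bar X_S$ of the contaminated cases' covariates satisfies $\|\bar X_S\|\le2(p/m)^{1/2}\le\sqrt L/2$.

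The noise takes each sign with positive probability. So, for every unit $v$ and every $a\in\mathbb R^p$,
$$\Pr(X_i^Tv>\sqrt L/2,\ \epsilon_ia^TX_i\le0)\ge cn^{-1/8}L^{-1/2}.$$
Also $\Pr(\epsilon_ia^TX_i<0)\ge c$ for every $a\ne0$. These events form a class of VC dimension $O(p)$, and $(pL/n)^{1/2}=o(n^{-1/6})$. By (T3), with probability tending to one, every one of them occurs for some $i\notin S$.

Fix a clean sample with these properties, and put
$$W_i=(1,0,X_i)\quad(i\in S),\qquad W_i=(-1,\sigma_0\epsilon_iX_i,-X_i)\quad(i\notin S).$$
Suppose that $\lambda^TW_i\ge0$ for all $i$. Averaging over $S$ gives $-\lambda_1\le\|\lambda_3\|\sqrt L/2$. If $\lambda_3\ne0$, the first event above, with $v=\lambda_3/\|\lambda_3\|$ and $a=\lambda_2$, supplies an index with $\lambda^TW_i<0$. Hence $\lambda_3=0$ and $\lambda_1\ge0$. The second event then forces $\lambda_2=0$, and so $\lambda_1=0$. By compactness, there is $\gamma>0$ such that $\min_i\lambda^TW_i\le-\gamma\|\lambda\|$ for all $\lambda$.

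Take $\theta_M=(M^{1/2},\beta_0)$, and write its constraints with
$$Z_i=\big(e_i^2/\sigma^2-1,\ e_iX_i,\ (e_i^2/\sigma^2-1)X_i\big).$$
As $M\to\infty$, $Z_i\to W_i$ for $i\notin S$, and $M^{-3/2}Z_i\to W_i$ for $i\in S$. For large $M$, the domain of the function $F$ in the proof of Lemma 3 therefore lies in $\{\|\lambda\|\le2/\gamma\}$. So $F$ attains its maximum, and
$$\ell_J(\theta_M)\le\tfrac32m\log M+O(1).$$
If $\hat\theta$ stayed bounded along a sequence $M\to\infty$, then (2) would give $\hat w_i\le\hat\sigma^2/e_i^2=O(M^{-2})$ on $S$. This would imply $\ell_J(\hat\theta)\ge2m\log M-O(1)$, a contradiction. □

**Proof of Theorem 2.3.** Under (C6) the $z_i$ are bounded, so $\|\Delta\|=O(1)$ by Lemma 1(b). By (20) and (C5), $D^*=O(B)$ with $B=p+\sqrt n\,\|\Delta\|$. Then (13), with $\xi=1/2$, gives $\hat w(S)\to0$ and
$$\sum_i\hat w_i\epsilon_i^2\le C+CLB/n=O(1).$$
By (8) and Lemma 4(a), $\hat\sigma=O(1)$. Lemma 5 completes the proof. □
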